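# Criteria for Sufficient Matrices of Low Off-Diagonal Rank

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Väliaho's rank criterion gives a polynomial test for the (row, column) sufficiency of matrices of fixed rank. We give a criterion in which the rank is replaced by the off-diagonal rank $\rho$, the largest order of a nonsingular submatrix with disjoint row and column sets. For a real $n\times n$ matrix it examines at most $2n\Theta$ polyhedral cones, where $\Theta=2^\rho\sum_{j\le\rho}\binom{n-\rho}{j}$. A rational matrix of encoding length $L$ is tested in time $\Theta L^{O(1)}$. The factor $\Theta$ is polynomial for fixed $\rho$, subexponential for $\rho=o(n)$, and exponentially smaller than $2^n$ if $\rho\le\gamma n$ with fixed $\gamma<1/3$. In particular, diagonal matrices plus matrices of fixed rank can be tested in polynomial time. For block diagonal matrices with blocks of order two, adding a matrix of rank two already makes the problem co-NP-hard.

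## 1. INTRODUCTION

A *violator* of $A\in\mathbb R^{n\times n}$ is a vector $x$ for which the products $x_j(Ax)_j$ are all nonpositive and not all zero. The matrix is *column sufficient* if it has no violator, *row sufficient* if $A^T$ has none, and *sufficient* if both hold. Cottle, Pang, and Venkateswaran [4] introduced these classes in the study of the linear complementarity problem.

Finite criteria were given by Cottle and Guu [3] and by Väliaho [18]. The latter proved that a matrix of rank $r<n$ is (row, column) sufficient if its principal submatrices of order $r+1$ are [18, Theorem 4.4]. His refinement [18, Theorem 4.7] leaves $\sum_{j\le r}\binom nj$ index sets to be examined. For nonsingular matrices his tests are exponential, as are the later tests in [6, 13]. Further characterizations appear in [7, 12]. Recognition is co-NP-complete for row and column sufficiency (Tseng [16]) and for sufficiency (Ma, Végh, and Vladu [12]).

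We extend the tractability of low rank to low *off-diagonal rank*
$$\rho(A):=\max_R\ \operatorname{rank}A_{R\bar R}.$$
This number never exceeds the rank, ignores the diagonal, and is invariant under principal pivoting. A nonsingular matrix of any order may have $\rho=1$. We know of no earlier test that is polynomial for every fixed $\rho$, even for **P**-matrices.

Several ingredients are borrowed. Testing one orthant at a time by linear programming goes back to [3]; see also [6, 13]. Jansson and Rohn [10] select orthants by means of an auxiliary right-hand side when testing interval matrices. Cell enumeration is a familiar tool for problems of fixed rank [1]. Our elimination step combines the **P**-matrix recursion of Tsatsomeros and Li [15] with the single and double pivots of [18]. The pivots are chosen with the help of Lovász's matroid matching theorem [11].

Section 2 collects known results. In Section 3 we show that either eliminating one or two indices lowers a matching number bounded by $\rho$, or the matrix has a simple structure. Section 4 treats that structure and proves the main criterion, Theorem 4.2. Section 5 gives running times and two hardness results that delimit them.

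Our bound yields no exponential saving over $2^n$ when $\rho\ge n/3$, which is the generic case. When $\rho=r$, it exceeds Väliaho's count by a factor of at most $2^{r+1}n$. Corollary 4.1 removes this factor if $A-D$ has rank $r$ for a given nonnegative diagonal $D$. For arbitrary real matrices we obtain, as a by-product, a test using fewer than $6n2^n$ multiplications and divisions. The corresponding counts for the tests of [3] and [18] have orders $n^22^n$ and $n^32^n$.

## 2. PRELIMINARIES

Put $N=\{1,\dots,n\}$. Let $B$ be a real square matrix indexed by $J\subset N$. For $R\subset J$ we write $\bar R=J\setminus R$ and $R-j=R\setminus\{j\}$. Throughout, $y$ stands for $Bx$, and $X_j,Y_j$ are the linear forms $x\mapsto x_j$ and $x\mapsto y_j$.

If $B_{RR}$ is nonsingular, the *principal transform* $\mathscr P_RB$ is the matrix of the system obtained from $y=Bx$ by exchanging $x_R$ and $y_R$. This exchange preserves every product $x_jy_j$. The elements of $\mathscr P_RB$ are, up to sign, ratios of minors of $B$ [18, Theorem 2.1]. Successive transforms compose to a transform, and by [17]
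$$\det(\mathscr P_RB)_{SS}=\det B_{R\triangle S,R\triangle S}\,/\det B_{RR}.\tag{2.1}$$
The classes $\mathbf P_0$ and $\mathbf P$ consist of the matrices with nonnegative and positive principal minors, respectively. All **P**-matrices are sufficient.

**THEOREM 2.1** [2, 4]. *If $B$ is column sufficient, then so are its principal submatrices and principal transforms. Moreover, $B\in\mathbf P_0$, and $b_{jj}=0\ne b_{lj}$ implies $b_{jl}b_{lj}<0$.*

**THEOREM 2.2** [3; 18, Theorem 4.1]. *$B$ is column sufficient if all principal submatrices of order at most two of all its principal transforms are.*

**THEOREM 2.3** [9]. *$B\notin\mathbf P_0$ if and only if there is an $x\ne0$ such that $x_jy_j<0$ whenever $x_j\neq0$.*

Consider a finite family of subspaces $\ell_j$ of a finite-dimensional real vector space, each of dimension at most two. Write $\ell(T)=\sum_{j\in T}\ell_j$, and call $T$ a *matching* if $\dim\ell(T)=2|T|$.

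**THEOREM 2.4** (Lovász [11]). *The largest size of a matching is the minimum of*
$$\dim K+\sum_s\Big\lfloor\frac{\dim(K+\ell(J_s))-\dim K}{2}\Big\rfloor\tag{2.2}$$
*over all subspaces $K$ and all partitions $\{J_s\}$ of the index set.*

The usual statement has $\dim\ell_j=2$. Smaller subspaces belong to no matching and contribute nothing as singleton classes.

Finally, define
$$\Phi(m,k):=\sum_{j=0}^k\binom mj,\qquad \Theta(m,k):=2^k\,\Phi(m-k,k),$$
the latter for $0\le k\le m$. Recall that $m$ hyperplanes divide $\mathbb R^k$ into at most $\Phi(m,k)$ open cells. The number $2^h\Phi(m-h,k)$ counts the subsets of $\{1,\dots,m\}$ with at most $k$ elements exceeding $h$. Hence $\Theta$ is nondecreasing in both arguments, and
$$\Phi(m,k)\le2^h\Phi(m-h,k)\le\Theta(m,k),\qquad0\le h\le k\le m.\tag{2.3}$$
Since $\Phi(a,k)=\Phi(a-1,k)+\Phi(a-1,k-1)\ge2\Phi(a-1,k-1)$, we also have
$$2\Theta(m-1,k-1)\le\Theta(m,k),\qquad4\Theta(m-2,k-1)\le\Theta(m,k),\tag{2.4}$$
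for $1\le k\le m$ and $1\le k\le m-1$, respectively.

We give the proofs for column sufficiency. The other two classes are handled by applying the results to $A^T$, or to both $A$ and $A^T$.

## 3. BASIC THEORY

With $B$ we associate the spaces of linear forms $\ell_j:=\operatorname{span}\{X_j,Y_j\}$, $j\in J$.

**THEOREM 3.1.** *The largest size of a matching of $B$ is $\rho(B)$. For every diagonal $D$ and every principal transform,*
$$\rho(B)=\rho(B^T)=\rho(B+D)=\rho(\mathscr P_RB)\le\min\{\operatorname{rank}B,\ |J|/2\}.$$

*Proof.* We have $\dim\ell(T)=|T|+\operatorname{rank}B_{T\bar T}$. So $T$ is a matching exactly when the rows of $B_{T\bar T}$ are independent. Any independent set of rows of a submatrix $B_{R\bar R}$ is such a set $T$. This proves the first assertion. Principal pivoting changes coordinates and interchanges some $X_j$ with $Y_j$, so it preserves the matchings. The rest is immediate from the definition. ∎

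**EXAMPLE 3.1.** Let $n\ge2$, let $e$ be the vector of ones, and let $n-1<c<n$. Then $A=I-ee^T/c$ has $\rho=1$. Its proper principal minors are positive and its determinant is negative. Thus a criterion in terms of $\rho$ cannot rest on small principal submatrices of $A$ alone.

**EXAMPLE 3.2.** If deleting a set $F$ of indices leaves a diagonal matrix, then $\operatorname{rank}A_{R\bar R}\le|R\cap F|+|\bar R\cap F|$, so $\rho\le|F|$. If $F=\{1\}$ and $a_{21}a_{13}\ne0$, no change of the diagonal gives rank one, because $a_{23}=0$. So $\rho$ can be smaller than $\min_D\operatorname{rank}(A+D)$.

To *eliminate* an index $j$ from $B$ is to form the following *children*, indexed by $J-j$.

(a) If $b_{jj}>0$, delete row and column $j$ from $B$ and from $\mathscr P_{\{j\}}B$.

(b) If column $j$ is zero, delete row and column $j$ from $B$. This is the only child.

(c) If $b_{jj}=0$ and column $j$ is nonzero, take the first $l$ with $b_{lj}\ne0$. Provided that $b_{jl}b_{lj}<0$, delete row and column $j$ from $B$ and from $\mathscr P_{\{j,l\}}B$.

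In all other cases the elimination *fails*, and $B$ is not column sufficient by Theorem 2.1. An *$i$-tree* of $A$ is a tree of matrices grown from the root $A$ by successful eliminations of indices other than $i$. An *$i$-violator* is a violator whose only nonzero product is $x_iy_i$.

**LEMMA 3.1.** *A $\mathbf P_0$-matrix which is not column sufficient has an $i$-violator for some $i$.*

*Proof.* By Theorem 2.2, some principal submatrix of order at most two of a principal transform has a violator. This submatrix is in $\mathbf P_0$ by (2.1), so by Theorem 2.3 exactly one product is negative. Extend the vector by zeros and undo the pivot. ∎

**THEOREM 3.2.** *Let an $i$-tree of $A$ be given for each $i\in N$. Then $A$ is column sufficient if and only if all the leaves of these trees are.*

*Proof.* *Necessity*: Use Theorem 2.1.

*Sufficiency*: Call a matrix *$i$-sound* if it belongs to $\mathbf P_0$ and has no $i$-violator. The leaves of the $i$-tree are $i$-sound. By Lemma 3.1, it is enough to show that $B$ is $i$-sound whenever its children with respect to some $j\ne i$ are.

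A principal minor of $B$ avoiding $j$ is a minor of the first child. One containing $j$ vanishes in case (b). In cases (a) and (c) it is, by (2.1), a principal minor of the second child times the positive determinant of the pivot. So $B\in\mathbf P_0$.

An $i$-violator of $B$ has $x_j=0$ or $y_j=0$. In cases (a) and (c) it gives an $i$-violator of the first or the second child, respectively. In case (b) we may set $x_j=0$ without changing any product, and obtain an $i$-violator of the child. So $B$ has no $i$-violator. ∎

A child describes the system $y=Bx$ on a hyperplane $f=0$, where $f$ is the nonzero form $X_j$ or $Y_j$. Hence the spaces $\ell_h$ of the child are those of $B$ taken modulo $f$. In particular, a matching of a child is a matching of $B$.

Fix $i\in J$. From now on we consider only matchings contained in $J-i$, and we let $\nu(B)$ be their largest size. An index $j\in J-i$ is *essential* if $\ell_j\subset\ell(T)$ for every maximum matching $T$. Two indices $j,h\in J-i$ form a *reducing pair* if eliminating $j$, and then $h$ from each child, gives only matrices $C$ with $\nu(C)<\nu(B)$.

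**THEOREM 3.3.** *Let $\nu=\nu(B)$, and assume that no elimination of one index, or of two successive indices, of $J-i$ fails.*

(i) *If an essential index is eliminated, every child $C$ has $\nu(C)<\nu$.*

(ii) *Assume that there is no essential index and no reducing pair. For $j\in J-i$ define $p_j=\alpha_jX_j+\beta_jY_j$ as follows. If $\dim\ell_j=1$, take $(\alpha_j,\beta_j)=(b_{jj},-1)$, so that $p_j=0$. If $\dim\ell_j=2$, choose a maximum matching $T$ with $\ell_j\not\subset\ell(T)$ and let $p_j$ span $\ell_j\cap\ell(T)$. Then these intersections are one-dimensional, and the $p_j$ span a space of dimension at most $\nu$.*

*Proof.* (i): Suppose that $C$ has a matching $T$ of size $\nu$. Then $T$ is a maximum matching of $B$, and $\ell(T)$ does not contain the form $f\in\ell_j$ defining $C$. This is impossible for an essential $j$.

(ii): Take $K$ and a partition $\{J_s\}$ of $J-i$ attaining $\nu$ in (2.2), and put $k_s=\dim(K+\ell(J_s))-\dim K$.

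Suppose that a class, say $J_1$, contains two indices $j,h$. Any matrix $C$ obtained by eliminating them has the spaces of $B$ modulo a two-dimensional $U\subset\ell_j+\ell_h$. Let $c=\dim(K\cap U)$. Evaluate (2.2) for $C$ with $(K+U)/U$ and the inherited partition. The first term is $\dim K-c$. The number $k_1$ is replaced by at most $k_1-2+c$, and no other $k_s$ increases. Therefore
$$\nu(C)\le\nu-c+\lfloor(k_1-2+c)/2\rfloor-\lfloor k_1/2\rfloor\le\nu-1.$$
This makes $j,h$ a reducing pair, a contradiction.

So all classes are singletons. For each class $\{j\}$ with $k_s=2$, adjoin a nonzero element of $\ell_j$ to $K$. The resulting space $K^*$ has dimension at most $\nu$ and meets every two-dimensional $\ell_j$, $j\ne i$, nontrivially. For a maximum matching $T$ the sum $\ell(T)$ is direct. Hence $\dim(K^*\cap\ell(T))\ge\nu$, and so $K^*\subset\ell(T)$. For $j$ and $T$ as in the statement,
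$$0\ne\ell_j\cap K^*\subset\ell_j\cap\ell(T)\ne\ell_j.$$
Both intersections are thus one-dimensional, and $p_j\in K^*$. ∎

## 4. CRITERIA FOR SUFFICIENT MATRICES

For $\sigma\in\{\pm1\}^J$ let
$$\Gamma_\sigma:=\{x:\ \sigma_jx_j\ge0\ge\sigma_jy_j\ \text{ for all }j\in J\}.$$
We say that $B$ is *column sufficient on $\sigma$* if $\Gamma_\sigma$ contains no violator. Equivalently, none of the $|J|$ linear systems
$$x\in\Gamma_\sigma,\qquad\sigma_hx_h\ge1,\qquad\sigma_hy_h\le-1\qquad(h\in J)\tag{4.1}$$
is solvable. Given linear forms $p_j$, we call a vector $q$ *generic* if $\sum\lambda_jq_j\ne0$ for every nontrivial dependence $\sum\lambda_jp_j=0$ of minimal support. Up to scaling there are finitely many such $\lambda$, so generic vectors exist.

**THEOREM 4.1.** *Let $G\subset J$, and let the forms*
$$p_j=\alpha_jX_j+\beta_jY_j,\qquad\alpha_j\ge0\ge\beta_j,\quad(\alpha_j,\beta_j)\ne(0,0)\qquad(j\in G)$$
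*span a space of dimension at most $k$. Let $q\in\mathbb R^G$ be generic. Let $\mathscr S$ consist of those $\sigma\in\{\pm1\}^J$ for which the system*
$$\sigma_j\,(p_j(u)+q_j)>0\qquad(j\in G)\tag{4.2}$$
*has a solution $u$. Then $|\mathscr S|\le2^{|J\setminus G|}\Phi(|G|,k)$, and $B$ is column sufficient if and only if it is column sufficient on every $\sigma\in\mathscr S$.*

*Proof.* The restrictions $\sigma_G$ correspond to the open cells of at most $|G|$ hyperplanes in dimension at most $k$. This gives the bound. Necessity is clear. For sufficiency, assume that $B$ has a violator.

*Step 1: choice of a violator.* For a violator $x$, let $Z$ be the set of $j$ for which exactly one of $x_j,y_j$ is zero. For $j\in Z$, let $f_j$ be that one of $X_j,Y_j$ which vanishes at $x$. We claim that $x$ can be chosen so that the dependences among the $f_j$, $j\in Z$, form a space of dimension at most one.

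If $B\notin\mathbf P_0$, take $x$ from Theorem 2.3. Then $f_j=X_j$ for all $j\in Z$, and these forms are independent.

If $B\in\mathbf P_0$, use Lemma 3.1 to choose an $i$-violator $x$ with minimal support $R$. The columns $j\in R-i$ of $B_{RR}$ are independent. Otherwise there is a $v\ne0$, supported in $R-i$, with $(Bv)_R=0$, and some $x-tv$ is an $i$-violator with smaller support. Thus $\operatorname{rank}B_{RR}\ge|R|-1$. Now $f_j=Y_j$ on $Z\cap R$ and $f_j=X_j$ on $Z\setminus R$. A dependence among the $f_j$ is determined by its coefficients on $Z\cap R$, and these give a dependence among the rows of $B_{RR}$. The claim follows.

*Step 2: choice of signs.* Let $Q=\{j:(x_j,y_j)\ne(0,0)\}$, and put $\sigma_j=\operatorname{sign}(x_j-y_j)$ on $Q$. For $j\in G\cap Q$,
$$\sigma_jp_j(x)=\alpha_j|x_j|+|\beta_j||y_j|\ge0.$$
Let $Z_0$ be the set of $j\in G\cap Q$ for which this value is zero. If $j\in Z_0$, then $j\in Z$ and $p_j=c_jf_j$ with $c_j\ne0$. So the $p_j$, $j\in Z_0$, have at most one nontrivial dependence up to scaling, and such a dependence has minimal support. Since $q$ is generic, the linear map
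$$(u,t)\mapsto(p_j(u)+tq_j)_{j\in Z_0}$$
is onto.

Choose $(u,t)$ with $\sigma_j(p_j(u)+tq_j)>0$ on $Z_0$. Adding a large multiple of $x$ to $u$ extends these inequalities to $G\cap Q$. No form $(u,t)\mapsto p_j(u)+tq_j$ is identically zero, again by genericity. After a small perturbation we may therefore assume that $t\ne0$ and that $p_j(u)+tq_j\ne0$ for all $j\in G$.

Define $\sigma_j$ as the sign of this number on $G\setminus Q$, and define the remaining signs arbitrarily. Then $x\in\Gamma_\sigma$ and $-x\in\Gamma_{-\sigma}$. Division by $t$ shows that $\sigma$ or $-\sigma$ belongs to $\mathscr S$. ∎

**COROLLARY 4.1.** *Let $A\in\mathbb R^{n\times n}$, and let $D$ be a nonnegative diagonal matrix with $\operatorname{rank}(A-D)=r$. Then column sufficiency of $A$ need be checked on at most $\Phi(n,r)$ sign vectors, namely those given by (4.2) with $G=N$ and $p_j=d_{jj}X_j-Y_j$.*

The setting of [18, Theorems 4.4 and 4.7] is the case $D=0$. The next procedure needs no decomposition as input.

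**PROCEDURE 4.1** [Reducing the column sufficiency of $A$ to a list of cones]. For each $i\in N$, apply the following steps to $B=A$.

S1: Try all eliminations of one index, and of two successive indices, of $J-i$. If one fails, reject $A$.

S2: If there is an essential index, eliminate it. Otherwise, if there is a reducing pair, eliminate it. In either case apply the procedure, from S1, to each resulting matrix in place of $B$. If there is neither, $B$ is a leaf; go to S3.

S3: Compute the forms $p_j$ of Theorem 3.3(ii), and set $H=\{j\in J-i:\alpha_j\beta_j>0\}$. If $|H|>\nu(B)$, reject $A$.

S4: Set $G=(J-i)\setminus H$. Change the signs of the $p_j$, $j\in G$, so that $\alpha_j\ge0\ge\beta_j$. Output the pairs $(B,\sigma)$ with $\sigma$ in the set $\mathscr S$ of Theorem 4.1.

**THEOREM 4.2.** *Let $A\in\mathbb R^{n\times n}$ have off-diagonal rank $\rho$. Procedure 4.1 outputs at most*
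$$2n\,\Theta(n,\rho)=n\,2^{\rho+1}\sum_{j=0}^{\rho}\binom{n-\rho}{j}$$
*pairs $(B,\sigma)$, each $B$ being a principal submatrix of a principal transform of $A$. The matrix $A$ is column sufficient if and only if it is not rejected and, for each of these pairs, $B$ is column sufficient on $\sigma$.*

*Proof.* A rejection in S1 is correct by Theorem 2.1. Suppose that $|H|>\nu(B)$ in S3. The $p_j$ span at most $\nu(B)$ dimensions, so some $x\ne0$ supported in $H$ annihilates them all. Then $y_j=-(\alpha_j/\beta_j)x_j$ on $H$, and $x$ is a violator. So this rejection is correct too. If there is no rejection, the equivalence follows from Theorems 3.2, 3.3(ii), and 4.1.

For the count, give each node $B$ the weight $\Theta(m,\nu)$, where $m=|J|-1$ and $\nu=\nu(B)$. The root has weight at most $\Theta(n,\rho)$ by Theorem 3.1.

Step S2 replaces $B$ by at most two matrices of weight at most $\Theta(m-1,\nu-1)$, or by at most four of weight at most $\Theta(m-2,\nu-1)$. In the second case $m\ge2$ and $2\nu\le m+1$, whence $\nu\le m-1$. By (2.4), the total weight does not increase. By Theorem 4.1 and (2.3), a leaf contributes at most
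$$2^{|H|+1}\Phi(m-|H|,\nu)\le2\Theta(m,\nu)$$
pairs. Summing over the leaves and over $i$ gives the bound. ∎

## 5. PRACTICALITIES

We first estimate the cost of applying the criterion.

**THEOREM 5.1.** *Let $A$ be an $n\times n$ matrix of off-diagonal rank $\rho$.*

(i) *If $A$ is rational, of encoding length $L$, its (row, column) sufficiency can be decided deterministically in time $\Theta(n,\rho)L^{O(1)}$. The exponent of $L$ is absolute, and $\rho$ need not be supplied.*

(ii) *If $A$ is real and $\rho$ is fixed, a number of arithmetic operations and comparisons polynomial in $n$ suffices.*

*Proof.* (i): The elements of every matrix in the procedure are, up to sign, ratios of minors of $A$. So they have polynomial length.

Subsets of matchings are matchings. Hence $\nu$ and all maximum matchings are found by testing sets in order of increasing size. This takes at most $\Phi(m,\nu+1)\le n\Theta(m,\nu)$ rank computations. The same bound covers each of the $O(n^2)$ matrices tried in S1. So S1–S3 cost $L^{O(1)}$ times the weight of the node. Each recursion has at most $n$ levels, and each level has total weight at most $\Theta(n,\rho)$.

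In S4, scale the $p_j$ to have integer coefficients. Compute an integer $\Delta\ge1$ of polynomial length bounding the absolute values of all minors of their coefficient matrix. Every minimal dependence can be scaled to integers of absolute value at most $\Delta$. By Cauchy's root bound, $q_j=(\Delta+1)^j$ is generic.

List $\mathscr S$ by fixing one sign at a time and discarding inconsistent subsystems of (4.2). Every consistent partial choice extends to a member of $\mathscr S$, so $O(n|\mathscr S|)$ systems are tested. These systems, and those in (4.1), are decided in polynomial time by linear programming [14].

(ii): There are polynomially many nodes, and S1–S3 use only linear algebra. Minimal dependences involve at most $\nu+1$ forms, so they can be listed. Each excludes at most $n$ values of $\eta$ in the choice $q_j=\eta^j$, and a generic $q$ is found by trial. A linear system in a fixed number of unknowns is decided in polynomially many operations by Fourier–Motzkin elimination. This disposes of (4.2), and we reduce (4.1) to the same case.

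If $I+B$ is singular, then $B$ has a violator with $y=-x$, and we reject $A$. Otherwise use $\xi=x+y$ as coordinates. Let $w=W\xi\in\mathbb R^k$ list the values of a basis for the span of the $p_j$, $j\in G$, and the $X_j,Y_j$, $j\in H\cup\{i,h\}$. Then $k\le3\nu+4$. For $j\in G$, scale so that $\alpha_j-\beta_j=1$, which gives
$$x_j=p_j(x)-\beta_j\xi_j,\qquad y_j=\alpha_j\xi_j-p_j(x).$$
Thus (4.1) consists of the equation $W\xi=w$, inequalities in $w$ alone, and at most one lower and one upper bound on each $\xi_j$, linear in $w$. Adjoin the inequalities stating that these bounds are consistent.

For given $w$ the bounds define a box, possibly unbounded. It contains a solution of $W\xi=w$ exactly when
$$\lambda^Tw\le\sup\{\lambda^TW\xi:\ \xi\text{ in the box}\}\qquad\text{for all }\lambda\in\mathbb R^k.$$
Subdivide the $\lambda$-space by the coordinate hyperplanes and the hyperplanes orthogonal to the nonzero columns of $W$. On each resulting cone the supremum is either linear in $\lambda$ or infinite on the relative interior. So only the $O(n^{k-1})$ rays of the subdivision matter, and each gives a vacuous or a linear condition on $w$. This leaves a system of polynomial size in $k$ unknowns. ∎

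The standard binomial estimate and Hoeffding's inequality give
$$\Theta(n,\rho)\le\Big(\frac{2en}{\rho}\Big)^{\rho}\quad(\rho\ge1),\qquad\Theta(n,\rho)\le2^n\exp\Big(-\frac{(n-3\rho)^2}{2n}\Big)\quad(\rho\le n/3).$$
These are the growth rates stated in the abstract.

**COROLLARY 5.1.** *For rational $A$, membership in $\mathbf P$ and in $\mathbf P_0$ can be decided in time $\Theta(n,\rho)L^{O(1)}$.*

*Proof.* Scale $A$ to be integral, let $\Delta\ge1$ bound its minors in absolute value, and put $\varepsilon=1/(2^n\Delta)$. The principal minors of $A\pm\varepsilon I$ differ from those of $A$ by less than one. Moreover, $C\in\mathbf P_0$ implies $C+\varepsilon I\in\mathbf P$. Hence $A\in\mathbf P$ if and only if $A-\varepsilon I$ is column sufficient, and $A\in\mathbf P_0$ if and only if $A+\varepsilon I$ is. Neither shift changes $\rho$. ∎

The next theorem rules out two natural extensions.

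**THEOREM 5.2.**

(i) *Deciding (row, column) sufficiency is co-NP-hard for rational matrices that are the sum of a block diagonal matrix with $2\times2$ blocks and a matrix of rank at most two.*

(ii) *Unless $\mathrm{FPT}=\mathrm W[1]$, there is no test for (row, column) sufficiency with running time $f(\rho)L^{O(1)}$, $f$ computable.*

*Proof.* (i): Let positive integers $a_1,\dots,a_m,s$ be an instance of subset sum, and put $c=(s+\sum a_b)^2+1$. Let $M$ be block diagonal with blocks $M_b$, and stack the blocks $U_b$ and $V_b$ into $2m\times2$ matrices $U$ and $V$, where
$$M_b=\begin{bmatrix}1&0\\2&1\end{bmatrix},\quad U_b=\begin{bmatrix}1&0\\1&a_b/c\end{bmatrix},\quad V_b=\begin{bmatrix}c&-a_b\\c&0\end{bmatrix},\quad C=\begin{bmatrix}-\frac12&-s\\s&1\end{bmatrix}.$$
Note that $\det C>0$, and set $A=M+UC^{-1}V^T$.

Let $\xi_b,\eta_b\in\{0,1\}$ indicate whether the first and the second index of block $b$ lie in $R$. Since $\det M_{RR}=1$,
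$$\det C\,\det A_{RR}=\det\big(C+V_{R\cdot}^TM_{RR}^{-1}U_{R\cdot}\big).$$
Block $b$ contributes
$$\begin{bmatrix}c(\xi_b-\eta_b)^2&a_b\eta_b\\-a_b\xi_b&0\end{bmatrix}$$
to the matrix on the right. Its determinant is therefore
$$-\tfrac12+c\sum_b(\xi_b-\eta_b)^2+\Big(\sum_ba_b\xi_b-s\Big)\Big(\sum_ba_b\eta_b-s\Big).$$
This is positive if $\xi\ne\eta$, and equals $(\sum a_b\xi_b-s)^2-\frac12$ if $\xi=\eta$. So $A\notin\mathbf P_0$ if the instance is solvable, and $A\in\mathbf P$ otherwise.

(ii): It is W[1]-hard, with parameter $k$, to decide whether $k$ of the integers $a_1,\dots,a_n$ sum to $s$ [5]. We may assume that $2\le k<n$ and that the first $k$ integers do not. The numbers $t_j=n^2a_j+j$ are distinct. For a $k$-set $R$, the sum $t(R)=\sum_{j\in R}t_j$ is not a multiple of $n^2$. It lies between $c_1=n^2s$ and $c_2=n^2(s+1)$ exactly when $R$ is a solution.

Adapting a construction of Erickson [8], let $W(c)$ have the columns
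$$(1,t_j,\dots,t_j^{k-2},\,t_j^k-ct_j^{k-1})^T.$$
Its maximal minor on $R$ is a nonzero Vandermonde determinant times $t(R)-c$. Row reduce $W(c_1)$ and $W(c_2)$ to $[I\ B_1]$ and $[I\ B_2]$. All minors of $B_1$ and $B_2$ are nonzero, and corresponding minors all agree in sign exactly when there is no solution. By [18, Theorem 4.6], this agreement is equivalent to the (row, column) sufficiency of
$$\begin{bmatrix}0&B_1\\-B_2^T&0\end{bmatrix}.$$
This matrix has $\rho\le k$ by Example 3.2. ∎

When $\rho$ is large, Theorem 3.2 can be used by itself.

**THEOREM 5.3.** *The column (row) sufficiency of any $A\in\mathbb R^{n\times n}$ can be decided with fewer than $6n2^n$ multiplications and divisions, storing $O(n^3)$ numbers.*

*Proof.* For each $i$, eliminate all other indices depth first. Reject $A$ if an elimination fails or a $1\times1$ leaf is negative. This is correct by Theorems 2.1 and 3.2.

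At a node of order $m\ge2$, case (a) costs $m(m-1)$ operations. In case (c), solving $y_j=0$ for $x_l$ and substituting costs $m(m-2)$. Solving row $l$ for $x_j$ and substituting costs another $(m-1)^2$. Either case thus costs at most $2(m-1)^2$, and the total is at most
$$n\sum_{m=2}^n2^{n-m}\cdot2(m-1)^2<n2^n\sum_{k\ge1}k^22^{-k}=6n2^n.\qquad∎$$

For $n\ge9$ this bound is below the counts $n(2n-1)2^n-n^2$ and $n(n-1)(n+10)2^n/24$ of Tests 1 and 3 in [18]; see Table 1. Test 3 needs less storage, and checking both row and column sufficiency doubles our count.

**TABLE 1.** Worst-case numbers of multiplications and divisions for testing column sufficiency

| Test | $n=10$ | $n=15$ | $n=20$ | $n=30$ |
|---|---|---|---|---|
| Cottle and Guu (Test 1 of [18]) | $19.4\times10^4$ | $14.3\times10^6$ | $8.2\times10^8$ | $1.9\times10^{12}$ |
| Väliaho (Test 3 of [18]) | $7.7\times10^4$ | $7.2\times10^6$ | $5.0\times10^8$ | $1.6\times10^{12}$ |
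| Theorem 5.3 | $6.1\times10^4$ | $2.9\times10^6$ | $1.3\times10^8$ | $0.2\times10^{12}$ |
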